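# Wild Bootstrap after Truncation Selection in Functional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bootstrap intervals for the mean response in functional linear regression are justified for non-random truncation levels. In practice the level is selected from the data, or even from the intervals themselves, as in the stabilized volatility method. We ask whether the selected interval still covers. We show that the wild bootstrap needs no correction under any selection rule computed from the training sample. For elliptical regressors, the rule may also inspect the size of every step between successive interval centers. Such selection can hurt only through bias. We then find the limit law of the level chosen by stabilized volatility, together with its limiting coverage. This gives a necessary and sufficient condition for validity. Whenever the method is valid, the limit law of its level does not depend on the slope.

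**Key words and phrases:** functional principal components analysis, heteroscedasticity, Poisson approximation, post-selection inference, stabilized volatility method

## 1 Introduction

In a functional linear regression model, the mean response at a new regressor is commonly estimated from the first $h$ sample principal components. Cardot et al. (2007) proved a central limit theorem (CLT) for this estimator. Yeon et al. (2023, 2024) justified residual and paired bootstraps, and Yeon et al. (2025) justified a wild bootstrap (WB) under heteroscedasticity. In all these results the tuning parameter is non-random. For practical use, Yeon et al. (2025) propose a stabilized volatility method (SVM), a relative of the minimum volatility method of Politis et al. (1999). It scans the intervals over $h$ and stops where they have settled. *Does an interval that was picked because it looks stable still cover?*

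Selection usually invalidates nominal intervals, and the standard remedy is to widen them (Armstrong and Kolesár, 2018; Bachoc et al., 2019; Kang, 2021). We show that at a random new regressor no widening is needed, however the training sample is used to choose $h$ (Theorem 1). For elliptical regressors this extends to rules that read the volatility of the interval path (Theorem 2). The SVM can nevertheless fail, because it stops at steps that are small by accident. Theorem 3 determines exactly when it fails and by how much. We know of no earlier limit theory for this method.

The closest precedent for Theorem 1 is Leeb (2009), from whom we take the idea of conditioning on the training sample. He treats post-selection prediction intervals for a new response in a jointly Gaussian model. Theorem 1 concerns the mean response, with non-Gaussian dependent scores, heteroscedastic errors and estimated eigenfunctions. Its proof adapts the second-moment argument of Salem and Zygmund (1954) for random trigonometric sums. The danger of accidentally small steps is familiar from the quasi-optimality rule in inverse problems, where it is met by spacing out the cut-off levels (Bauer and Reiß, 2008).

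Section 2 describes the setting, Sections 3–4 state the results, and Sections 5–6 give the proofs.

## 2 Preliminaries

### 2.1 Model and wild bootstrap

Let $X$ take values in an infinite-dimensional separable Hilbert space $\mathbb H$. We work with the centered model
$$Y=\langle\beta,X\rangle+\varepsilon,\qquad \mathsf E[X]=0,\quad \mathsf E[\varepsilon|X]=0.$$
The data $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ are iid, and $\mathcal X_n=\{X_i\}_{i=1}^n$. The target is $\mu=\langle\beta,X_0\rangle$ for an independent copy $X_0$ of $X$.

Let $(\gamma_j,\phi_j)$ and $(\hat\gamma_j,\hat\phi_j)$ be the ordered eigenpairs of $\Gamma=\mathsf E[X^{\otimes2}]$ and $\hat\Gamma=n^{-1}\sum_iX_i^{\otimes2}$. Write $\beta_j=\langle\beta,\phi_j\rangle$, $\Lambda=\mathsf E[\varepsilon^2X^{\otimes2}]$, $\hat\Pi_h=\sum_{j\le h}\hat\phi_j^{\otimes2}$ and $\hat\Gamma_h^{-1}=\sum_{j\le h}\hat\gamma_j^{-1}\hat\phi_j^{\otimes2}$. The estimators are $\hat\beta_h=\hat\Gamma_h^{-1}n^{-1}\sum_iY_iX_i$ and $\hat\mu_h=\langle\hat\beta_h,X_0\rangle$.

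A pilot level $\hat g$ gives residuals $\hat\varepsilon_i=Y_i-\langle\hat\beta_{\hat g},X_i\rangle$. Define
$$\hat s_h=\frac1n\sum_i\hat\varepsilon_i^2\langle X_i,\hat\Gamma_h^{-1}X_0\rangle^2,\qquad T_h=\sqrt{n/\hat s_h}\,(\hat\mu_h-\mu).$$
Let $\tilde T_h$ be $T_h$ with $\mu$ replaced by the truncated target $\langle\hat\Pi_h\beta,X_0\rangle$.

The WB responses are $Y_i^*=\langle\hat\beta_{\hat g},X_i\rangle+W_i\hat\varepsilon_i$. The multipliers $W_i$ are iid with mean 0 and variance 1, and are independent of everything else. Put $T_h^*=\sqrt{n/\hat s_h}(\hat\mu_h^*-\hat\mu_{\hat g})$. Its studentized version uses $\hat s_h^*$, computed from the residuals $Y_i^*-\langle\hat\beta^*_{\hat g},X_i\rangle$. For either version, let $q_h^*$ be the $1-\alpha$ quantile of $|T_h^*|$ under $\mathsf P^*=\mathsf P(\cdot|\mathcal D_n,X_0)$, and set
$$CI_h=\hat\mu_h\pm q_h^*\sqrt{\hat s_h/n}.$$
We write $z=\Phi^{-1}(1-\alpha/2)$.

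### 2.2 Technical assumptions

Let $\hat h$ be the selected level and $H=H_n$ the largest candidate.

- **(C1)** $\ker\Gamma=\{0\}$ and $\mathsf E\|X\|^8+\mathsf E\varepsilon^8<\infty$.
- **(C2)** $\mathsf E[(\varepsilon^2+\|X\|^2)\langle X,u\rangle^2]\le C\langle\Gamma u,u\rangle$ for all $u\in\mathbb H$.
- **(C3)** $n\gamma_H^2\to\infty$ and $\hat g\le\hat h\le H$, where $\hat g$ is a function of $\mathcal D_n$ with $\hat g\xrightarrow{\mathsf P}\infty$.
- **(S)** $\hat h/\hat s_{\hat h}=O_{\mathsf P}(1)$.
- **(B)** $\mathsf P(\hat h\ge h_n)\to1$ for some non-random $h_n\to\infty$ with $b_n(h_n)=o(h_n)$, where $b_n(h)=n\gamma_h\sum_{k:\gamma_k<2\gamma_h}\beta_k^2$.
- **(E)** $X=RG$, where $G$ is centered Gaussian, $R>0$ is independent of $G$, and $\mathsf ER^2=1$. Also, $\sigma^2\equiv\mathsf E[R^2\varepsilon^2]>0$.

Conditions (C1)–(C2) ask for stronger moments than Yeon et al. (2025). In exchange, (C3) is weaker than their Condition (A4) and involves no eigengaps. Condition (S) is the sample form of their scaling condition; see Remark 2. Condition (B) is undersmoothing.

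Condition (E) describes elliptical regressors and leaves the form of the heteroscedasticity unrestricted. Together with (C1), it implies (C2) by the Cauchy–Schwarz inequality.

## 3 WB consistency after selection

**Theorem 1.** *Suppose (C1)–(C3) and (S) hold, where $\hat h$ is any function of $\mathcal D_n$. Then*
$$\sup_y|\mathsf P(\tilde T_{\hat h}\le y|\mathcal D_n)-\Phi(y)|+\sup_y|\mathsf P^*(T^*_{\hat h}\le y)-\Phi(y)|\xrightarrow{\mathsf P}0.$$
*If (B) also holds, then $\tilde T_{\hat h}$ may be replaced by $T_{\hat h}$, and $\mathsf P(\mu\in CI_{\hat h}|\mathcal D_n)\xrightarrow{\mathsf P}1-\alpha$.*

The level $\hat h$ need not concentrate around any deterministic sequence, and it is not reselected in the resamples.

Now let the rule see $X_0$. Call it *sign-blind* if it is a function of $\mathcal D_n$ and $\{|\langle X_0,\hat\phi_j\rangle|\}_{j\le H}$. Such a rule may use every step size $|\hat\mu_j-\hat\mu_{j-1}|$. Call $\hat h$ *asymptotically sign-blind* if $\hat h/\tilde h\xrightarrow{\mathsf P}1$ for some sign-blind $\tilde h\le H$.

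**Theorem 2.** *Under (C1), (C3) and (E), the conclusions of Theorem 1 hold for every asymptotically sign-blind $\hat h$.*

**Remark 1.** Sign-blindness cannot be dropped. Take $h=h_n$ as in (B), with $\hat g\le h\le H/2$. Select $2h$ if $n(\hat\mu_{2h}-\hat\mu_h)^2>\hat s_h$, and $h$ otherwise. The proof of Theorem 2, applied to the two blocks of components, gives the limiting coverage
$$(1-\alpha)\mathsf P(|N_2|\le1)+\mathsf P(|N_1+N_2|\le\sqrt2z,\ |N_2|>1)$$
for independent standard normals $N_1,N_2$. This is below $1-\alpha$, since $\mathsf P(|N_1+t|\le\sqrt2z)$ decreases strictly in $|t|$.

## 4 Stabilized volatility method

### 4.1 Limiting coverage

We formalize the SVM as follows. Our statements refer to this rule, and implementations may differ in detail.

Let $w_h=2z\sqrt{\hat s_h/n}$, the exact width of the non-studentized WB interval with normal multipliers. Given tolerances $\rho_n\asymp\rho_n'$, call an index $j\le H$ *stable* if
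$$|\hat\mu_j-\hat\mu_{j-1}|\le\rho_n\quad\text{and}\quad|w_j-w_{j-1}|\le\rho_n'.$$
For a fixed integer $r\ge1$, let $\hat h_{SV}$ be the smallest $h\ge\hat g$ for which $h+1,\dots,h+r$ are all stable, or $H$ if there is none. The final interval may use any version of the WB.

We adopt polynomial decay rates, as in Section S1.4 of the supplement to Yeon et al. (2025).

- **(P1)** $\gamma_j-\gamma_{j+1}\asymp j^{-a}$ and $\gamma_j\beta_j^2\sim c_0j^{-v}$, where $c_0>0$, $v=a+2b-1$ and $a,b>2$.

Thus $\gamma_j\asymp j^{1-a}$ and $|\beta_j|=O(j^{-b})$. Put $\tau=\sqrt n\rho_n$, $\kappa_1=3/4$, and $\kappa_r=1$ for $r\ge2$. Define
$$h^\circ=(c_0n/\sigma^2)^{1/v},\qquad m=\Big\{\frac{2\kappa_r}{\pi\sigma}\,\tau\log(e+1/\tau)\Big\}^{-r}.$$
The level $h^\circ$ balances squared bias and variance. The number $m$ will be the scale of the waiting time for an accidental stable run.

- **(P2)** $H^{\max\{7,2a+1\}}=o(n)$; $\hat g/g_n\xrightarrow{\mathsf P}1$ for a non-random $g_n\to\infty$; and $h^\circ+g_n=o(H)$.

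Finally, let $\mathcal E$ be standard exponential and independent of $R$, and define
$$\Psi(u)=2\Phi\Big(z\Big\{1+\frac{u^{-v}}{v-1}\Big\}^{-1/2}\Big)-1,\qquad\Psi(0)=0.$$

**Theorem 3.** *Suppose (C1), (E), (P1) and (P2) hold, and $m=o(H)$. Then*
$$\mathsf P(\mu\in CI_{\hat h_{SV}})\to1-\alpha\quad\Longleftrightarrow\quad(g_n+m)/h^\circ\to\infty.$$

*(a) If $g_n/h^\circ\to u_0<\infty$ and $m/h^\circ\to u_1<\infty$, then $\hat h_{SV}/h^\circ\xrightarrow{\mathsf d}U$, where $U\ge u_0$ solves*
$$\int_{u_0}^U\exp(-rs^{-v}/2)\,ds=u_1R^r\mathcal E.$$
*The coverage converges to $\mathsf E\Psi(U)<1-\alpha$.*

*(b) If $(g_n+m)/h^\circ\to\infty$ and $m/(g_n+m)\to q$, then $\hat h_{SV}/(g_n+m)\xrightarrow{\mathsf d}1-q+qR^r\mathcal E$.*

### 4.2 Truncation interpretation

The assumption $m=o(H)$ ensures that the search does not run out of candidates. If the starting level satisfies $g_n=O(h^\circ)$, Theorem 3 says that the SVM has nominal limiting coverage exactly when
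$$\rho_n=o\big(n^{-1/2-1/(rv)}/\log n\big).$$

With fixed tolerances, we have $u_1=0$ and the coverage tends to $\Psi(u_0)$. This is zero if $g_n=o(h^\circ)$. It is $2\Phi(z\sqrt{1-1/v})-1$ if $g_n\sim h^\circ$, which gives 93.2% at nominal 95% when $a=2.5$ and $b=3$. A well-chosen starting level can therefore make the loss small.

The limit in (b) does not involve $\beta$. A tolerance that is valid for one slope selects equally large levels for all smoother slopes. Averaging the volatility over blocks removes this defect and requires no tolerance. Let
$$\mathrm{Vol}_h=h^{-1}\sum_{h<j\le2h}(\hat\mu_j-\hat\mu_{j-1})^2,\qquad\check h=\min\{\hat g\le h\le H/2:\mathrm{Vol}_h\le2\,\mathrm{Vol}_{\lfloor H/2\rfloor}\},$$
with $\check h=H$ if the set is empty.

**Corollary 1.** *Suppose (C1), (E), (P1) and (P2) hold. For any integers $\ell_n\to\infty$, the level $\hat h=\min\{\ell_n\check h,H\}$ has limiting coverage $1-\alpha$ and satisfies $\hat h=O_{\mathsf P}(\ell_n(g_n+h^\circ))$.*

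## 5 Technical details for WB consistency

### 5.1 Sample scores

We assume (C1)–(C3) throughout. Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Let $\mathsf E_0$ integrate over $X_0$ only. The lemmas hold for any non-random integers $J_n\to\infty$. When applying them, we take $\mathsf P(\hat g\ge J_n)\to1$.

Put $D=\hat\Gamma-\Gamma$ and $\nu_n=n^{-1/2}\gamma_H^{-1}\to0$. Since $\|D\|_2=O_{\mathsf P}(n^{-1/2})$, Weyl's inequality gives $\max_{j\le H}|\hat\gamma_j/\gamma_j-1|=O_{\mathsf P}(\nu_n)$.

Define $F:\mathbb H\to\mathbb R^H$ by $(Fu)_j=\hat\gamma_j^{-1/2}\langle u,\hat\phi_j\rangle$. Then $F\hat\Gamma F^\top=I$ and $\|F\|^2=O_{\mathsf P}(\gamma_H^{-1})$. Set
$$\xi_i=FX_i,\quad x=FX_0,\quad Z=n^{-1/2}\sum_i\varepsilon_i\xi_i,\quad\theta_j=\sqrt{n\hat\gamma_j}\langle\beta,\hat\phi_j\rangle,\quad y_j=\theta_j+Z_j,$$
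$$\Sigma=n^{-1}\sum_i\mathsf E[\varepsilon_i^2|X_i]\xi_i\xi_i^\top,\qquad\hat\Sigma=n^{-1}\sum_i\hat\varepsilon_i^2\xi_i\xi_i^\top.$$
Let $x^{(h)}$ be $x$ with its coordinates beyond $h$ set to zero. With $S_h=Z^\top x^{(h)}$ and $B_h=\sqrt n\langle(I-\hat\Pi_h)\beta,X_0\rangle$, we have
$$\sqrt n(\hat\mu_h-\mu)=S_h-B_h,\qquad B_h=\sum_{h<j\le H}\theta_jx_j+B_H.\tag{5.1}$$
Moreover, $\sqrt n(\hat\mu_j-\hat\mu_{j-1})=y_jx_j$ and $\hat s_h=x^{(h)\top}\hat\Sigma x^{(h)}$.

**Lemma 1.** *Let $d=\hat\beta_{\hat g}-\beta$, and let $\Lambda_u=\mathsf E[\langle u,X\rangle^2X^{\otimes2}]$ for fixed $u$.*

*(a) $\|F\Gamma F^\top-I\|_2+\|\Sigma-F\Lambda F^\top\|_2=O_{\mathsf P}(\nu_n)$, and $\Omega=n^{-1}\sum_i\|X_i\|^2\xi_i\xi_i^\top$ has norm $O_{\mathsf P}(1)$.*

*(b) $\|d\|=o_{\mathsf P}(1)$.*

*(c) $\|\hat\Sigma-F(\Lambda+\Lambda_d)F^\top\|_2=O_{\mathsf P}(\nu_n)$ and $\|\hat\Sigma-\Sigma\|=o_{\mathsf P}(1)$.*

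*(d) Both $Q_n=n^{-2}\sum_i\mathsf E[\varepsilon_i^4|X_i]|\xi_i|^4$ and $n^{-2}\sum_i\hat\varepsilon_i^4|\xi_i|^4$ are $O_{\mathsf P}(\nu_n^2)$.*

*Proof.* By (C1), the sample means of $\mathsf E[\varepsilon^2|X]X^{\otimes2}$, $\|X\|^2X^{\otimes2}$, $\varepsilon^2X^{\otimes2}$, $\varepsilon X^{\otimes3}$ and $X^{\otimes4}$ are within $O_{\mathsf P}(n^{-1/2})$ of their expectations in the Hilbert tensor norm. Conjugating by $F$ and using (C2) gives (a).

For (b), write
$$d=\sum_{j\le\hat g}(n\hat\gamma_j)^{-1/2}Z_j\hat\phi_j-(I-\hat\Pi_{\hat g})\beta.$$
The first term has squared norm $O_{\mathsf P}(H/(n\gamma_H))=O_{\mathsf P}(\nu_n^2)$, because $H\gamma_H\le\operatorname{tr}\Gamma$. The second tends to zero because $\|(I-\hat\Pi_{\hat g})\Gamma\|\le\hat\gamma_{\hat g}+\|D\|=o_{\mathsf P}(1)$ and $\Gamma$ has dense range.

Parts (c) and (d) follow by expanding $\hat\varepsilon_i=\varepsilon_i-\langle d,X_i\rangle$, using $\mathsf E[\varepsilon X^{\otimes3}]=0$ and $\Lambda_d\preceq C\|d\|^2\Gamma$. □

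Hence there are $\mathcal X_n$-measurable events, with probability tending to one, on which
$$\|D\|\le\gamma_H/2,\qquad\|F\Gamma F^\top\|\le2,\qquad\|\Sigma\|\le C,\qquad Q_n\le1.$$
We work on these events. For an index set $A$, the Cauchy–Schwarz inequality gives
$$n^{-3/2}\sum_i\mathsf E[|\varepsilon_i|^3|X_i]\,|(\xi_{ij})_{j\in A}|^3\le\Big(Q_n\sum_{j\in A}\Sigma_{jj}\Big)^{1/2}.\tag{5.2}$$

### 5.2 Bias, bootstrap and variance terms

Put $D_k=\sqrt{n/\gamma_k}\|D\phi_k\|$. By (C2), $\mathsf ED_k^2\le C$.

**Lemma 2.** *For non-random $h\le H$,*
$$\sum_{h<j\le H}\theta_j^2+\max_{h\le l\le H}\mathsf E_0B_l^2=O_{\mathsf P}\Big(b_n(h)+\Big(\sum_{k\le h}|\beta_k|\Big)^2\Big).$$
*For the sequence $h_n$ in (B), this is $o_{\mathsf P}(h_n)$.*

*Proof.* Since $\hat\gamma_{h+1}\le3\gamma_h/2$ and $\|D\|\le\gamma_h/2$, each term on the left is at most $2n\gamma_h\|(I-\hat\Pi_h)\beta\|^2$.

If $\gamma_k\ge2\gamma_h$, applying $I-\hat\Pi_h$ to $(\hat\Gamma-\gamma_k)\phi_k=D\phi_k$ gives $\|(I-\hat\Pi_h)\phi_k\|\le4\|D\phi_k\|/\gamma_k$. Therefore
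$$\sqrt{n\gamma_h}\|(I-\hat\Pi_h)\beta\|\le b_n(h)^{1/2}+4\sum_{k\le h}|\beta_k|D_k.$$
Finally, $\sum_{k\le h}|\beta_k|=o(\sqrt h)$ for every square-summable sequence. □

**Lemma 3.** *Let $\hat h$ be a function of $(\mathcal D_n,X_0)$ with $|x^{(\hat h)}|^2/\hat s_{\hat h}=O_{\mathsf P}(1)$. For both bootstrap versions, $\sup_y|\mathsf P^*(T^*_{\hat h}\le y)-\Phi(y)|\xrightarrow{\mathsf P}0$. In particular, $q^*_{\hat h}\xrightarrow{\mathsf P}z$.*

*Proof.* As $\hat h\ge\hat g$, the non-studentized statistic is $\sum_ic_iW_i$, where $c_i=\hat\varepsilon_i\xi_i^\top x^{(\hat h)}/\sqrt{n\hat s_{\hat h}}$. We have $\sum c_i^2=1$, and $\sum c_i^4=o_{\mathsf P}(1)$ by Lemma 1(d). Thus Lindeberg's theorem applies, and $\sum c_i^2W_i^2\to1$ by the weak law for weighted sums.

Let $d^*=\hat\beta^*_{\hat g}-\hat\beta_{\hat g}$. Then $\mathsf E^*\|d^*\|^2\le\operatorname{tr}\hat\Sigma/(n\hat\gamma_H)=o_{\mathsf P}(1)$. The triangle inequality gives
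$$\Big|(\hat s^*_{\hat h}/\hat s_{\hat h})^{1/2}-\Big(\sum_ic_i^2W_i^2\Big)^{1/2}\Big|\le\|d^*\|\,\|\Omega\|^{1/2}|x^{(\hat h)}|\,\hat s_{\hat h}^{-1/2},$$
which handles studentization. □

For $\eta>0$, let $\mathbb G_\eta=\{\min(\lceil(1+\eta)^lJ_n\rceil,H):l\ge0\}$. This grid satisfies $\sum_{h\in\mathbb G_\eta}h^{-1/2}\to0$.

**Lemma 4.** *Let $t_j\ge0$ be iid and independent of $\mathcal D_n$, with $\mathsf Et_j=1$ and $\mathsf Et_j^2\le3$. Then*
$$\max_{J_n\le h\le H}\Big|h^{-1}\sum_{j\le h}(t_jZ_j^2-\Sigma_{jj})\Big|\xrightarrow{\mathsf P}0.$$

*Proof.* Given $\mathcal X_n$ and $(t_j)$, the variable $\sum_{j\le h}t_jZ_j^2$ is the squared norm of a sum of independent centered vectors. Its mean is $\sum_{j\le h}t_j\Sigma_{jj}$, and its variance is at most
$$2\sum_{j,k\le h}t_jt_k\Sigma_{jk}^2+n^{-2}\sum_i\mathsf E[\varepsilon_i^4|X_i]\Big(\sum_{j\le h}t_j\xi_{ij}^2\Big)^2.$$
Its variance given $\mathcal X_n$ alone is therefore at most $Ch$. Chebyshev's inequality and a union bound prove the claim on $\mathbb G_\eta$. Monotonicity of the sums extends it to all $h$ with error $O(\eta)$, and $\eta$ is arbitrary. □

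### 5.3 Rules based on the training sample

*Proof of Theorem 1.* Fix $t\in\mathbb R$ and $\eta'>0$. Let $\tilde s_h=x^{(h)\top}\Sigma x^{(h)}$, and define
$$I_h=\mathbb I(\tilde s_h\ge\eta'h,\ |x^{(h)}|^2\le h/\eta'),\qquad\Delta_h=\mathsf E_0\big[I_h\big(e^{\iota tS_h/\sqrt{\tilde s_h}}-e^{-t^2/2}\big)\big].$$
We first show that
$$\mathsf E[|\Delta_h|^2|\mathcal X_n]\le C_{t,\eta'}h^{-1/2}.\tag{5.3}$$

Write $|\Delta_h|^2$ as an expectation over two independent new regressors, marking the second by a prime. Integrate over the errors first. The two normalized sums have unit variances and correlation $\varrho=x^{(h)\top}\Sigma x'^{(h)}/(\tilde s_h\tilde s_h')^{1/2}$.

If the sums were jointly Gaussian, the integrand would become $I_hI_h'(e^{-t^2(1-\varrho)}-e^{-t^2})$, which is at most $t^2I_hI_h'|\varrho|$ in modulus. The numerator of $\varrho$ has second moment at most $Ch$, so this contributes $O(h^{-1/2})$.

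Lindeberg replacement bounds the error of the Gaussian approximation by a multiple of the sums of third absolute moments. On $\{I_h=1\}$,
$$|\xi_i^\top x^{(h)}|^3\tilde s_h^{-3/2}\le|\xi_i^{(h)}|\,(\xi_i^\top x^{(h)})^2/(\eta'^2h).$$
Taking $\mathsf E_0$ and using (5.2) bounds the error by $O(h^{-1/2})$. This proves (5.3), and hence $\max_{h\in\mathbb G_\eta}|\Delta_h|\xrightarrow{\mathsf P}0$.

Let $\bar h$ be the largest grid point not exceeding $\hat h$. Neither level depends on $X_0$. By Lemma 4 with $t_j=1$, with probability tending to one,
$$\mathsf E_0\big[(S_{\hat h}-S_{\bar h})^2+(\tilde s_{\hat h}^{1/2}-\tilde s_{\bar h}^{1/2})^2\big]\le C\eta\hat h,\qquad\mathsf E_0\big[S_{\hat h}^2+|x^{(\hat h)}|^2\big]\le C\hat h.$$
Also, $\hat s_{\hat h}-\tilde s_{\hat h}=o_{\mathsf P}(\hat h)$ by Lemma 1(c).

Now let $n\to\infty$, then $\eta\to0$, then $\eta'\to0$. By (S), both $1-I_{\bar h}$ and $\tilde T_{\hat h}-S_{\bar h}/\sqrt{\tilde s_{\bar h}}$ vanish in probability. Hence $\mathsf E_0e^{\iota t\tilde T_{\hat h}}\xrightarrow{\mathsf P}e^{-t^2/2}$ for each $t$, which gives the conditional CLT.

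Lemma 3 gives the bootstrap CLT. Under (B), Lemma 2 gives $B_{\hat h}=o_{\mathsf P}(\hat h^{1/2})$, and (5.1) completes the proof. □

**Remark 2.** Let $\delta_j$ be the eigengaps and $s_h=\|\Lambda^{1/2}\Gamma_h^{-1}X_0\|^2$. In Theorem 1, (S) follows if $h/s_h$ is tight as $h\to\infty$ and $n\min_{j\le H}\delta_j^2\to\infty$, as in Yeon et al. (2025). To see this, use the standard identity
$$(\hat\gamma_j-\gamma_k)\langle\hat\phi_j,\phi_k\rangle=\langle\hat\phi_j,D\phi_k\rangle.\tag{5.4}$$
Put $a_j=\hat\gamma_j^{-1/2}\Gamma^{1/2}\hat\phi_j$, with signs aligned. For $k\ne j$ we have $\sqrt{\gamma_k/\gamma_j}/|\gamma_j-\gamma_k|\le2/\delta_j$. Thus (5.4) and the Hoffman–Wielandt inequality give
$$\sum_{j\le H}\|a_j-\phi_j\|^2=O_{\mathsf P}\big(\|D\|_2^2/\min_{j\le H}\delta_j^2\big)=o_{\mathsf P}(1).$$
Consequently $\|\Gamma^{1/2}(\hat\Gamma_h^{-1}-\Gamma_h^{-1})\Gamma^{1/2}\|_2=o_{\mathsf P}(1)$ uniformly in $h\le H$. Then (C2) and Lemma 1 give $\hat s_{\hat h}=s_{\hat h}+o_{\mathsf P}(\hat h)$, and $\hat h$ is independent of $X_0$.

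### 5.4 Sign-blind rules

Assume (E) from now on, and write $X_0=R_0G_0$. Given $(\mathcal D_n,R_0)$, the vector $x/R_0$ is $N(0,F\Gamma F^\top)$. By Lemma 1(a) and Pinsker's inequality, this law approaches $N(0,I)$ in total variation. After a change on an event of vanishing probability, we may therefore take
$$x=R_0\zeta,\qquad\zeta\sim N(0,I_H)\text{ independent of }(\mathcal D_n,R_0).$$
For a matrix $M$, let $M_j$ denote its $j$th row.

**Lemma 5.** *There are an $\mathcal X_n$-measurable matrix $M$ and a $\mathcal D_n$-measurable $\hat\sigma^2\xrightarrow{\mathsf P}\sigma^2$ such that, with $N=\hat\Sigma-\hat\sigma^2I$:*

*(a) $\|M\|_2=O_{\mathsf P}(1)$, $\max_{j\ge J_n}|M_j|=o_{\mathsf P}(1)$ and $\|\Sigma-\sigma^2I-M\|_2=o_{\mathsf P}(1)$;*

*(b) $\|N\|_2=O_{\mathsf P}(1)$ and $|N_j-M_j|=O_{\mathsf P}(\nu_n+j^{-1/2})$ uniformly in $j$;*

*(c) $\max_{J_n\le h\le H}|\hat s_h/(hR_0^2)-\sigma^2|=o_{\mathsf P}(1)$.*

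*Proof.* Let $\chi_j=\gamma_j^{-1/2}\langle G,\phi_j\rangle$ and $K_{jk}=\mathsf E[R^2\varepsilon^2(\chi_j\chi_k-\mathbb I(j=k))]$. The variables $\chi_j\chi_k-\mathbb I(j=k)$, $j\le k$, are orthogonal. By Bessel's inequality, $K$ is Hilbert–Schmidt. We also have
$$\Lambda=\Gamma^{1/2}(\sigma^2I+K)\Gamma^{1/2},\qquad\Lambda_d=\mathsf E[R^4]\{\langle\Gamma d,d\rangle\Gamma+2(\Gamma d)^{\otimes2}\}.$$

Take $M=F\Gamma^{1/2}K\Gamma^{1/2}F^\top$. With $a_j=\hat\gamma_j^{-1/2}\Gamma^{1/2}\hat\phi_j$, we have $|M_j|\le\sqrt2\|Ka_j\|$. The $a_j$ are bounded, and
$$\|\Gamma^{1/2}a_j\|\le\hat\gamma_j^{1/2}+\|D\|\hat\gamma_j^{-1/2}\le C\gamma_j^{1/2}.$$
Since $\Gamma$ is injective, $a_j$ tends weakly to zero, uniformly over $j\ge J_n$. Compactness of $K$ and Lemma 1(a) give (a).

Take $\hat\sigma^2=\sigma^2+\mathsf E[R^4]\langle\Gamma d,d\rangle$ and $f=F\hat\Gamma d$. Lemma 1 gives $\|N-M-2\mathsf E[R^4]ff^\top\|_2=O_{\mathsf P}(\nu_n)$. Both $|f|^2$ and $jf_j^2$ are at most $\|d\|^2\operatorname{tr}\hat\Gamma$, which proves (b).

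Finally, put $V_j=N_{jj}x_j+2\sum_{k<j}N_{jk}x_k$. Then
$$\hat s_j-\hat s_{j-1}=x_j(\hat\sigma^2x_j+V_j),\qquad\sum_{j\le H}V_j^2=O_{\mathsf P}(1).\tag{5.5}$$
Summation, the Cauchy–Schwarz inequality and the strong law for $\zeta_j^2$ give (c). □

*Proof of Theorem 2.* Let $\mathcal G$ be generated by $\mathcal D_n$, $R_0$ and all $|\zeta_j|$. Given $\mathcal G$, the level $\tilde h$ is fixed and the signs of the $\zeta_j$ are independent and fair. By Lemmas 4 and 5(a), for every $J_n\to\infty$,
$$\max_{J_n\le h\le H}\Big|h^{-1}\sum_{j\le h}Z_j^2\zeta_j^2-\sigma^2\Big|\xrightarrow{\mathsf P}0.\tag{5.6}$$
Applying this with $\lceil\sqrt{J_n}\rceil$ and taking differences shows that $\max_{j\le\tilde h}Z_j^2\zeta_j^2=o_{\mathsf P}(\tilde h)$. By Lindeberg's theorem, $S_{\tilde h}/(\sigma R_0\tilde h^{1/2})$ is conditionally asymptotically standard normal.

Kolmogorov's inequality given $\mathcal G$, together with (5.6), yields
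$$\limsup_n\mathsf P\Big(\max_{|h-\tilde h|\le\eta\tilde h}|S_h-S_{\tilde h}|>\eta'R_0\tilde h^{1/2}\Big)\le C\eta/\eta'^2.$$
Thus $\tilde h$ may be replaced by $\hat h$. Lemma 5(c) handles the scaling and verifies the hypothesis of Lemma 3. Under (B), Kolmogorov's inequality, (5.1) and Lemma 2 give $\max_{h_n\le h\le H}|B_h|=o_{\mathsf P}(h_n^{1/2})$. □

## 6 Technical details for the stabilized volatility method

We now also assume (P1)–(P2), and take $J_n=\lceil g_n/2\rceil$. Then $\nu_n=o(H^{-3/2})$ and $b_n(h)\le Ch^\circ(h/h^\circ)^{1-v}$.

### 6.1 Signal and small steps

**Lemma 6.** *Uniformly for $J_n\le j\le H$,*
$$|\theta_j|=\{1+o_{\mathsf P}(1)\}\,\sigma(j/h^\circ)^{-v/2}+o_{\mathsf P}(1).$$

*Proof.* We have $\|D\|/\min_{j\le H}\delta_j=o_{\mathsf P}(1)$. By (5.4), $|\langle\hat\phi_j,\phi_j\rangle|\to1$ uniformly and, with probability tending to one,
$$\sqrt{n\gamma_j}\sum_{k\ne j}|\beta_k\langle\hat\phi_j,\phi_k\rangle|\le2\sum_{k\ne j}|\beta_k|D_k\frac{\sqrt{\gamma_j\gamma_k}}{|\gamma_j-\gamma_k|}.$$
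The fraction is largest at $j=k\pm1$, so it is at most $Ck$. For fixed $k$, it tends to zero as $j\to\infty$. Since $\sum_kk|\beta_k|<\infty$, dominated convergence makes the right side $o_{\mathsf P}(1)$ uniformly over $j\ge J_n$. The term $k=j$ gives the stated main term. □

Until Section 6.3, suppose that
$$m=o(H),\qquad h^\circ/m\to\lambda<\infty,\qquad g_n/m\to t_0<\infty.\tag{6.1}$$
Then $\tau\to0$ and $m=\tau^{-r+o(1)}$.

For $\omega\in[0,1)$, call $j$ *$\omega$-quiet* if $|x_jy_j|\le\tau$ and $|x_j|\le\tau^\omega$. The second requirement is omitted when $\omega=0$. Fix the value of $R_0$. Given $\mathcal D_n$, these events are independent over $j$, with probabilities $p(y_j)$ for a non-random function $p=p_{n,\omega,R_0}$. Put $c_\omega=(1-\omega)/(\kappa_rR_0)$.

**Lemma 7.** *Uniformly over sets $A\subset[J_n,H]$ with $1\le|A|\le2r$,*
$$\mathsf E\Big[\prod_{j\in A}m^{1/r}p(y_j)\Big|\mathcal X_n\Big]=\prod_{j\in A}c_\omega e^{-\theta_j^2/(2\sigma^2)}+o_{\mathsf P}(1),\qquad\mathsf E\Big[\prod_{j\in A}m^{1/r}p(y_j)^2\Big|\mathcal X_n\Big]=o_{\mathsf P}(1).$$

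*Proof.* We use the following bound of Bentkus (2005). If independent centered vectors $u_i\in\mathbb R^k$ have a sum with nonsingular covariance $V$, then the normal approximation error over convex sets is at most $Ck^{1/4}\sum_i\mathsf E|V^{-1/2}u_i|^3$.

By Lemma 5(a), the conditional covariance of $(Z_j)_{j\in A}$ tends to $\sigma^2I$ uniformly. Moreover,
$$\hat\Gamma_H^{-1}\preceq5(\hat\Gamma+2\gamma_HI)^{-1}\preceq5(\Gamma+\gamma_HI)^{-1},\qquad\sum_j\frac{\gamma_j}{\gamma_j+\gamma_H}\le CH.$$
As $\sup_j\mathsf E[\varepsilon^4R^4\chi_j^4]<\infty$, this gives $Q_n=O_{\mathsf P}(H^2/n)$. By (5.2), the approximation error is $O_{\mathsf P}(H/\sqrt n)=o_{\mathsf P}(m^{-2})$.

The functions $p$ and $p^2$ take values in $[0,1]$ and decrease in $|y|$. Their products over $A$ are therefore mixtures of indicators of boxes, so we may treat $(y_j)_{j\in A}$ as Gaussian.

We have $p(y)\le C\min(\tau^\omega,\tau/|y|)$. For $|y|>\tau^{1-\omega}$,
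$$p(y)=\sqrt{2/\pi}\,\tau/(R_0|y|)+O(\tau^3/|y|^3).$$
Consequently, for fixed $\eta>0$,
$$m^{1/r}\int_{-\eta}^{\eta}p\to c_\omega\sigma\sqrt{2\pi},\qquad m^{1/r}\sup_{|y|>\eta}p(y)\to0,\qquad m^{1/r}\int_{\mathbb R}p^2\to0.$$
The Gaussian density and all its marginals are bounded. The density is also uniformly close to the product of the $N(\theta_j,\sigma^2)$ densities, which is uniformly Lipschitz. Split each coordinate at $|y_j|=\eta$, and let $\eta\to0$ after $n\to\infty$. Only the value of the density at the origin contributes, which proves both claims. □

### 6.2 The selected level

**Proposition 1.** *Under (6.1), $\hat h_{SV}$ is asymptotically sign-blind. For $t>t_0$,*
$$\mathsf P(\hat h_{SV}>tm)\to\mathsf E\exp\{-R^{-r}\mathcal L(t_0,t)\},\qquad\mathcal L(t',t)=\int_{t'}^te^{-r(\lambda/s)^v/2}\,ds.$$

*Proof.* Define $\tilde h_\omega$ as $\hat h_{SV}$ is defined, with "stable" replaced by "$\omega$-quiet". This rule is sign-blind.

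*Step 1: Poisson approximation.* Fix $R_0$ and $0\le t'<t$. Let $P_h=\prod_{l=1}^rp(y_{h+l})$, and let all sums run over $h\in[t'm,tm]$ with $h\ge J_n$.

We use Theorem 1 of Arratia et al. (1989). Suppose indicators $\mathbb I_h$ have means $P_h$, and each is independent of the family $\{\mathbb I_k:|k-h|\ge r\}$. Then
$$\Big|\mathsf P\Big(\sum\mathbb I_h=0\Big)-e^{-\sum P_h}\Big|\le\sum_{|h-k|<r}P_hP_k+\sum_{0<|h-k|<r}\mathsf E[\mathbb I_h\mathbb I_k].$$
Apply this, given $\mathcal D_n$, to the indicators of quiet runs. The right side is at most $\sum_h\{P_h^2+4rP_h\,p(y_{h+r+1})\}$. Its expectation given $\mathcal X_n$ is $o_{\mathsf P}(1)$ by Lemma 7.

By Lemmas 6–7, $\mathsf E[\sum P_h|\mathcal X_n]\xrightarrow{\mathsf P}c_\omega^r\mathcal L(t',t)$. The conditional variance tends to zero: overlapping pairs were just bounded, and disjoint pairs have covariance $o_{\mathsf P}(m^{-2})$ uniformly.

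Take $t'=(t_0\pm\eta)_+$ to bracket the random start $\hat g$, let $\eta\to0$, and integrate over $R_0$. We obtain
$$\mathsf P(\tilde h_\omega>tm)\to\mathsf E\exp\{-c_\omega^r\mathcal L(t_0,t)\}.\tag{6.2}$$

*Step 2: the width test.* Fix $L>1$ and a small $\eta>0$, and consider $j\in[m/L,Lm]$. By (5.5),
$$\sqrt n|w_j-w_{j-1}|=\frac{2z\,|x_j|\,|\hat\sigma^2x_j+V_j|}{\hat s_j^{1/2}+\hat s_{j-1}^{1/2}}.$$
The denominator has exact order $\sqrt m$ by Lemma 5(c). Hence the following holds for all these $j$, with probability tending to one. The width test passes if $|x_j||\hat\sigma^2x_j+V_j|\le\tau^{1-r/2+\eta/2}$, and it fails if this product exceeds $\tau^{1-r/2-\eta/2}$.

If $r\ge2$, the test passes whenever $|x_j|\le\tau^\eta$, because $\max_j|V_j|=O_{\mathsf P}(1)$.

Now let $r=1$. The set $\{j:|M_j|>m^{-2/5}\}$ is $\mathcal X_n$-measurable and has $O_{\mathsf P}(m^{4/5})$ elements. By Lemma 7, each index in our range is $0$-quiet with conditional probability $O_{\mathsf P}(1/m)$, uniformly. With probability tending to one, none of these exceptional indices passes the center test.

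For the other indices, Lemma 5(b) shows that $V_j$ is conditionally centered Gaussian with standard deviation $O_{\mathsf P}(m^{-2/5})$, uniformly. With probability tending to one, they all satisfy $|V_j|\le\tau^{1/3}$. Their width test then passes if $|x_j|\le\tau^{1/4+\eta}$ and fails if $|x_j|>\tau^{1/4-\eta}$.

*Step 3: comparison.* Put $\omega_r=1-\kappa_r$, so that $c_{\omega_r}=1/R_0$. We always have $\hat h_{SV}\ge\tilde h_0$, and the limits in (6.2) have no mass at $0$ or $\infty$. Letting $L\to\infty$ in Step 2 gives
$$\mathsf P\big(\tilde h_{(\omega_r-\eta)_+}\le\hat h_{SV}\le\tilde h_{\omega_r+\eta}\big)\to1.$$
The limit laws of the two bounds merge as $\eta\to0$, which proves the stated limit.

The bounds are ordered, so their difference divided by $m$ vanishes in probability as $n\to\infty$ and then $\eta\to0$. Thus $\hat h_{SV}/\tilde h_{\omega_r+\eta_n}\xrightarrow{\mathsf P}1$ if $\eta_n\to0$ slowly enough. □

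### 6.3 Coverage

*Proof of Theorem 3.* By passing to subsequences, it suffices to treat cases (a) and (b). If $u_1>0$ in (a), or $q>0$ in (b), Proposition 1 gives the limit law and asymptotic sign-blindness.

Otherwise $m=o(g_n+h^\circ)$. Shrink both tolerances by a common factor until $m=\eta(g_n+h^\circ)$. This can only increase $\hat h_{SV}$. Applying Proposition 1 and letting $\eta\to0$ gives
$$\hat h_{SV}=g_n+o_{\mathsf P}(g_n+h^\circ).$$
This proves the remaining limit laws. It also gives asymptotic sign-blindness, with a non-random $\tilde h$, unless $u_0=u_1=0$.

In case (b), $\hat h_{SV}/h^\circ\xrightarrow{\mathsf P}\infty$. Hence (B) holds, and Theorem 2 gives limiting coverage $1-\alpha$.

In case (a), Lemma 2 gives $B_H=o_{\mathsf P}(\sqrt{h^\circ})$. For $u>0$, we also have
$$\frac1{h^\circ}\sum_{uh^\circ<j\le H}\theta_j^2\zeta_j^2\xrightarrow{\mathsf P}\frac{\sigma^2u^{1-v}}{v-1}.$$
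Indeed, Lemma 6 handles $j\le Lh^\circ$, and Lemma 2 bounds the remainder by $O_{\mathsf P}(L^{1-v})$. By monotonicity, the convergence is uniform for $u$ bounded away from zero. Since the limit is continuous, the largest summand is negligible.

Suppose $u_0+u_1>0$, so that $U>0$ almost surely. Given $\mathcal G$, the sums $S_{\tilde h}$ and $B_{\tilde h}-B_H$ involve disjoint sets of fair signs. Apply the Lindeberg and Kolmogorov arguments of Theorem 2 to both. They show that $T_{\hat h_{SV}}$ is conditionally asymptotically normal, with mean zero and variance $1+(\tilde h/h^\circ)^{-v}/(v-1)$. Lemmas 3 and 5(c) give $q^*_{\hat h_{SV}}\xrightarrow{\mathsf P}z$. The coverage therefore tends to $\mathsf E\Psi(U)$.

Finally, suppose $u_0=u_1=0$. With probability tending to one, the search ends before $h^\circ$. The selected interval then depends only on $\mathcal D_n$ and $\{x_j\}_{j\le h^\circ}$, and its length is $o_{\mathsf P}(\sqrt{h^\circ/n})$. Given these variables and $R_0$, the quantity $\sqrt n\mu-B_H=\sum_{j\le H}\theta_jx_j$ is Gaussian with variance of exact order $h^\circ$. Its density bound shows that the coverage tends to zero. □

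*Proof of Corollary 1.* We have
$$n\mathrm{Vol}_h=R_0^2h^{-1}\sum_{h<j\le2h}(\theta_j+Z_j)^2\zeta_j^2.$$
By (5.6), Lemma 6 and the triangle inequality, $n\mathrm{Vol}_{\lfloor H/2\rfloor}/R_0^2\xrightarrow{\mathsf P}\sigma^2$. The same bounds give constants $c,C>0$ such that, with probability tending to one, the criterion fails for all candidates $h\le ch^\circ$ and holds for all candidates $h\ge Ch^\circ$. Hence $ch^\circ\le\check h\le\max(\hat g,\lceil Ch^\circ\rceil)$. The level $\hat h$ is sign-blind and satisfies (B), so Theorem 2 applies. □
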